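# Finite Axiomatizations of Goal Equivalence in CHR: a Dichotomy for Monadic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two goals are equivalent for a Constraint Handling Rules (CHR) program if they have the same data sufficient answers when conjoined with any third goal. This is the equivalence that a fully abstract and-compositional semantics must induce. We ask when finitely many equations between goals are enough to generate it.

We answer the question for monadic programs, whose user-defined predicates have at most one argument, over every constraint domain with a finite relational signature and decidable entailment. An explicit condition on the domain separates two cases. In the first, the equivalence of every monadic program is finitely axiomatizable and, for each fixed program, decidable in polynomial time. In the second, some monadic program has a $\Pi^0_2$-complete equivalence. The condition is decidable for finite domains.

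The first case includes equality with constants. There equivalence is polynomial even for a fixed program whose answers are undecidable and whose contextual answer inclusion is $\Pi^0_2$-complete. On domains with at least two elements the axioms cannot be computed from the program, and the positive result fails if one binary predicate is allowed.

## 1. Introduction

A CHR program [10] rewrites a multiset of user-defined atoms under the control of a store of built-in constraints. One rule may consume several atoms at once, so the answers of a conjunction are not determined by the answers of its parts. Gabbrielli and Meo [12] obtained an and-compositional semantics by means of traces, which record the atoms that a goal borrows from its environment and those that it leaves available. In their conclusions they single out the relation that an ideal semantics should induce:
$$G\approx_P G' \quad\text{iff}\quad \mathcal{SA}_P(G,H)=\mathcal{SA}_P(G',H)\ \text{ for every goal } H .$$
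Here $\mathcal{SA}_P$ gives the data sufficient answers in the program $P$. Their model is much finer than $\approx_P$, since each denotation contains a trace of length one which lists the atoms of the goal.

In this paper we study $\approx_P$ itself. An equation $G\approx_P G'$ allows one to replace a part of a query without knowing the rest. *Do all such replacements follow from finitely many of them?*

One would expect a negative answer. The definition quantifies over all contexts, and the answers in a single context are in general undecidable. Indeed, one binary user-defined predicate is enough for a counterexample. For monadic programs, however, the answer depends on the built-in constraints, and we determine exactly how. We define a class of *tame* constraint domains and prove the following for every domain with a finite relational signature and decidable entailment (Theorem 5.5).

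- If the domain is tame, then for every monadic program $P$ the relation $\approx_P$ has a finite basis and is decidable in polynomial time. Neither termination nor confluence is assumed.
- Otherwise there is a monadic program $P$ for which $\approx_P$ is $\Pi^0_2$-complete, and so has not even a recursively enumerable (r.e.) basis.

For example, equality with constants is tame, and so is a chain of nested equivalence relations. Disequality is tame on two values and is not tame on three. The order of the rationals, linear equations and Herbrand terms with a unary functor are not tame.

The intuition is as follows. A monadic atom cannot link two variables, so all links must be kept in the built-in store. In a tame domain every store is equivalent to a tree of bounded height. Such trees are well-quasi-ordered, and this forces every congruence on goals to be finitely generated, however it was defined. In any other domain the store can hold either arbitrary bipartite graphs or an infinite sequence of distinguishable paths. A program can read these structures through its guards, and a context cannot destroy them.

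For propositional programs the finite basis comes from Rédei's theorem [19], which Bashkin and Lomazova [5] used in the same way for Petri nets. The closest general result is the equivariant basis theorem of Ghosh and Lasota [14]. Section 7 compares our results with these.

Section 2 fixes the language. Section 3 introduces tame domains and describes their stores. Section 4 proves the positive result, and Section 5 proves the negative one and the dichotomy. Section 6 shows that the positive result cannot be extended in several natural directions, and Section 7 concludes. The technical lemmas are proved in the Appendix.

## 2. Preliminaries

A *constraint domain* $\Gamma$ is a structure with a non-empty carrier $D$ and finitely many relations of positive arity, including equality. Constants and functions are represented by their graphs. *Built-in constraints* $c,d,e$ are formed from atomic formulas, $\mathtt{true}$ and $\mathtt{false}$ by $\wedge$ and $\exists$. We write $c\models d$ if every valuation in $\Gamma$ which satisfies $c$ satisfies $d$, and $c\equiv d$ for mutual entailment. **Throughout the paper, $\models$ is assumed to be decidable.**

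The projection $c|_V$ is obtained by existentially quantifying the free variables of $c$ outside $V$. A relation on $D$ is *definable* if a built-in constraint defines it. Binary relations are composed from left to right, and $aS=\{b\mid (a,b)\in S\}$. We use $\uplus$, $\setminus$, $\cap$ and $\subseteq$ for multisets.

**Definition 2.1 [Syntax].** An *atom* is a user-defined predicate applied to variables. A *goal* is a pair $\langle c,A\rangle$, where $c$ is a built-in constraint, taken up to $\equiv$, and $A$ is a finite multiset of atoms. The conjunction of $\langle c,A\rangle$ and $\langle d,B\rangle$, written with a comma, is $\langle c\wedge d,A\uplus B\rangle$.

A *rule* has the form $K\Leftrightarrow g\mid d,B$. The head $K$ is a non-empty multiset of atoms without repeated variables, the guard $g$ is a built-in constraint with $Fv(g)\subseteq Fv(K)$, and the body $\langle d,B\rangle$ is a goal. A *program* is a finite set of rules over a finite set of predicates, from which its goals are also built. Predicates and programs are *monadic* if all arities are at most one.

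Repeated head variables are expressed by equalities in the guard. We omit constraints equal to $\mathtt{true}$. As in [12], we consider only simplification rules. The rule above gives the transitions
$$\langle c,\ K\sigma\uplus A\rangle\longrightarrow\langle c\wedge d\sigma,\ B\sigma\uplus A\rangle\qquad\text{if } c\models g\sigma .$$
Here $\sigma$ maps variables to variables, and sends those not in $K$ to distinct variables which are new to the derivation. This is the standard system of [12], except that built-in constraints are solved at once and parameters are passed by substitution. The answers are unaffected, because a guard remains entailed when the store grows.

**Definition 2.2 [Answers and equivalence].** The *data sufficient answers* of $G$, taken up to $\equiv$, are
$$\mathcal{SA}_P(G)=\{\,d|_{Fv(G)}\mid G\longrightarrow^*\langle d,\emptyset\rangle\,\}\ \cup\ \{\,\mathtt{false}\mid G\longrightarrow^*\langle\mathtt{false},A\rangle \text{ for some } A\,\}.$$
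We write $G\lesssim_P G'$ if $\mathcal{SA}_P(G,H)\subseteq\mathcal{SA}_P(G',H)$ for every goal $H$. We write $G\approx_P G'$ if $G\lesssim_P G'$ and $G'\lesssim_P G$.

**Definition 2.3 [Congruences and bases].** A *renaming* is a permutation of the variables. A *congruence* is an equivalence relation $\sim$ on goals such that $G\sim G'$ implies $(G\rho,H)\sim(G'\rho,H)$ for every renaming $\rho$ and goal $H$.

A *law* is an equation $G=G'$ between goals. An *application* of it replaces $(G\rho,H)$ by $(G'\rho,H)$, or conversely. A set of laws is a *basis* of $\sim$ if two goals are congruent exactly when finitely many applications lead from one to the other.

Clearly $\approx_P$ is a congruence. It belongs to $\Pi^0_2$, since it says that for every context and every finite derivation of an answer on one side there is a derivation of an equivalent answer on the other. A congruence with an r.e. basis is itself r.e.

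**Example 2.4.** Let $P$ consist of the rule $p(x),p(y)\Leftrightarrow x=y\mid\mathtt{true}$. A goal $\langle c,A\rangle$ with $c$ satisfiable has the answer $c$ if each class of variables equated by $c$ carries an even number of atoms. Otherwise it has no answer. The context $\langle\mathtt{true},A\rangle$ shows that any equivalent goal has the same store and the same parities. Hence $\approx_P$ has the basis
$$\langle\mathtt{true},\{p(x),p(x)\}\rangle=\langle\mathtt{true},\emptyset\rangle,\qquad
\langle x=y,\{p(x)\}\rangle=\langle x=y,\{p(y)\}\rangle,\qquad
\langle\mathtt{false},\{p(x)\}\rangle=\langle\mathtt{false},\emptyset\rangle .$$

## 3. Tame constraint domains

In this section we state the condition which governs the dichotomy, and describe what a store can express when it holds and when it fails.

**Definition 3.1 [Hierarchical and tame domains].** $\Gamma$ is *hierarchical* if the following hold.

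- **(H1)** For every $c$ and every finite non-empty $V\supseteq Fv(c)$, we have $c\equiv\bigwedge_{x,y\in V}c|_{\{x,y\}}$.
- **(H2)** Every definable binary relation $S$ is rectangular, that is, any two sets $aS$ and $a'S$ are equal or disjoint.
- **(H3)** Any two definable equivalence relations on the same subset of $D$ are comparable by inclusion.

$\Gamma$ is *tame* if it is hierarchical and has finitely many definable binary relations.

**Example 3.2.**

1. Equality with finitely many constants is tame. Quantifiers are eliminated by substitution. The definable binary relations are $\emptyset$, equality, and the products of two sets each of which is $D$ or a named singleton.
2. A chain $E_1\subseteq\dots\subseteq E_k$ of equivalence relations on $D$ is tame. Indeed, $\exists z\bigwedge_jE_{i_j}(z,x_j)\equiv\bigwedge_jE_{i_j}(x_1,x_j)$ when $i_1$ is the least index.
3. The order $(\mathbb Q,<)$ violates (H2), and so does $\neq$ on three or more values. The relation $x+y=z$ over a field violates (H1). Two incomparable equivalence relations on $D$ violate (H3).
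4. Herbrand terms with a unary functor $f$ are not tame, since the relations $y=f^n(x)$ are all different.

**Proposition 3.3.** *It is decidable whether a finite domain is tame. A domain with carrier $\{0,1\}$ is tame iff each of its relations is a conjunction of conditions of the forms $x=0$, $x=1$, $x=y$ and $x\neq y$.*

**Proof.** A *polymorphism* is an operation which preserves all the relations of $\Gamma$. On a finite domain, a relation with $k\geq1$ tuples is definable iff all $k$-ary polymorphisms preserve it [13]. So we can list the finitely many definable binary relations and check (H2) and (H3). Condition (H1) holds iff some polymorphism satisfies $m(a,a,b)=m(a,b,a)=m(b,a,a)=a$ for all $a,b$ [3, 17], and this can also be checked.

On $\{0,1\}$ condition (H3) always holds, and the rectangular binary relations are exactly the conjunctions of the listed conditions. These conjunctions are closed under $\exists$, by substitution. Both directions follow. ∎

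We now turn to the shape of stores. In a rooted tree we write $\pi x$ for the parent of $x$, with $\pi x=x$ at the root.

**Definition 3.4 [Shallow domains].** $\Gamma$ is *shallow* if there are a number $h$ and a finite set $\mathcal T$ of definable binary relations with the following property. For every $c$ and every finite non-empty $V\supseteq Fv(c)$ there are a rooted tree on $V$ of height at most $h$ and relations $T_x\in\mathcal T$ such that
$$c\equiv\bigwedge_{x\in V}T_x(x,\pi x).$$

The next two lemmas show that there are only two obstacles to shallowness. The first is that a single variable can represent an edge between two others.

**Lemma 3.5.** *If $\Gamma$ is not hierarchical, there is a built-in constraint $R(x,y,z,\bar p)$ with the following property. For every finite $E\subseteq\mathbb N\times\mathbb N$ the constraint*
$$c_E=\bigwedge_{(i,j)\in E}R(x_i,y_j,z_{i,j},\bar p)$$
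*is satisfiable, and for $(i,j)\in E$ it entails $R(x_k,y_l,z_{i,j},\bar p)$ only if $(k,l)=(i,j)$.*

To describe the second obstacle, let $\mathcal S$ be the set of all relations $\{(a_i,a_j)\mid\bar a\in R\}$, where $R$ is a relation of $\Gamma$ and $i,j$ are positions of $R$, possibly equal. This set is finite and closed under converse. A *path* is a non-empty word over $\mathcal S$. It denotes the composition of its letters, and inclusions between paths refer to the denoted relations.

**Lemma 3.6.** *If $\Gamma$ is hierarchical, then either it is shallow, or there is a computable sequence of paths $w_0,w_1,\dots$, denoting non-empty relations, such that $w_n\not\subseteq w_k$ whenever $k<n$.*

**Corollary 3.7.** *A hierarchical domain is tame iff it is shallow.*

**Proof.** The sequence in Lemma 3.6 consists of infinitely many distinct relations, so a tame domain is shallow. Conversely, Definition 3.4 with $|V|=2$ allows only finitely many binary relations. ∎

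## 4. Finite bases and polynomial time

In this section $\Gamma$ is a fixed tame domain, and atoms range over a fixed finite set of monadic predicates. We prove a result about all congruences, so the transition system plays no role. We first need a definition and two lemmas.

**Definition 4.1 [Patterns].** A *pattern* $\langle c;A_1,A_2,A_3\rangle$ consists of a built-in constraint and three finite multisets of atoms. We write
$$\langle e;B_1,B_2,B_3\rangle\sqsubseteq\langle c;A_1,A_2,A_3\rangle$$
if some renaming $\rho$ satisfies $c\models e\rho$ and $B_i\rho\subseteq A_i$ for $i=1,2,3$. A *cover* of a set $X$ of patterns is a subset $X^0\subseteq X$ such that every member of $X$ is above some member of $X^0$.

**Lemma 4.2.** *Every set of patterns has a finite cover.*

**Lemma 4.3.** *Entailment in $\Gamma$ is decidable in polynomial time, and the binary projections of a constraint are computable in polynomial time. For a fixed pattern, one can decide in polynomial time whether it is below a given pattern, and if so find a witnessing renaming.*

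**Theorem 4.4 [Finite basis].** *Let $\Gamma$ be tame, and let $\sim$ be a congruence on the goals over a finite set of monadic predicates. Then $\sim$ has a finite basis and is decidable in polynomial time. The basis can be chosen so that congruent goals $\langle c,A\rangle$ and $\langle d,B\rangle$, with free variables in a finite non-empty set $V$, are connected by at most $2|V|+|A|+|B|$ applications.*

**Proof.** We separate changes of the store from changes of the atoms, and then treat the two in turn.

**(Separation).** We claim that $\langle c,A\rangle\sim\langle d,B\rangle$ iff
$$\text{(i) }\langle c,A\rangle\sim\langle c\wedge d,A\rangle,\qquad
\text{(ii) }\langle c\wedge d,A\rangle\sim\langle c\wedge d,B\rangle,\qquad
\text{(iii) }\langle d,B\rangle\sim\langle c\wedge d,B\rangle .$$
The "if" part is transitivity. For the converse, conjoin the given pair with $\langle c,\emptyset\rangle$ and with $\langle d,\emptyset\rangle$. This gives $\langle c,A\rangle\sim\langle c\wedge d,B\rangle$ and $\langle c\wedge d,A\rangle\sim\langle d,B\rangle$, so all four goals are congruent.

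**(Changing the store).** Say that $\langle c,A\rangle$ *absorbs* $d$ if (i) holds. A goal absorbs $d_1\wedge d_2$ iff it absorbs both $d_1$ and $d_2$. Indeed, if it absorbs the conjunction, then conjoining with $d_i$ gives
$$\langle c\wedge d_i,A\rangle\sim\langle c\wedge d_1\wedge d_2,A\rangle\sim\langle c,A\rangle .$$
Conversely, the two constraints can be added one after the other.

Let $m$ be a new unary predicate, used only to mark variables in patterns. For each of the finitely many definable binary relations $T$, choose a finite cover $X^0_T$ of
$$X_T=\{\langle c;A,\{m(x)\},\{m(y)\}\rangle\mid\langle c,A\rangle\text{ absorbs }T(x,y)\}.$$
For each $\langle e;A_0,\{m(x_0)\},\{m(y_0)\}\rangle\in X_T^0$ take the valid law
$$\langle e,A_0\rangle=\langle e\wedge T(x_0,y_0),A_0\rangle .\tag{1}$$
Suppose that this pattern is below $\langle c;A,\{m(x)\},\{m(y)\}\rangle$ through $\rho$. Then $x_0\rho=x$ and $y_0\rho=y$. One application of (1), in the context $\langle c,A\setminus A_0\rho\rangle$, turns $\langle c,A\rangle$ into $\langle c\wedge T(x,y),A\rangle$.

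Hence $\langle c,A\rangle$ absorbs $T(x,y)$ iff the corresponding pattern is above a member of $X^0_T$, and in that case one application adds $T(x,y)$. By (H1), condition (i) holds iff every binary projection of $d$ is absorbed. By Lemma 4.3 this is decidable in polynomial time. By Corollary 3.7, $d$ is also a conjunction of $|V|$ binary constraints, so (i), when true, is derived in $|V|$ applications. Condition (iii) is symmetric.

**(Changing the atoms).** Choose a finite cover $Y^0$ of
$$Y=\{\langle e;C,A,B\rangle\mid A\uplus B\neq\emptyset\text{ and }\langle e,C\uplus A\rangle\sim\langle e,C\uplus B\rangle\}.$$
For each $\langle e_0;C_0,A_0,B_0\rangle\in Y^0$ take the valid law
$$\langle e_0,C_0\uplus A_0\rangle=\langle e_0,C_0\uplus B_0\rangle .\tag{2}$$
To compare $\langle e,M\rangle$ with $\langle e,N\rangle$, use the following procedure. If $M=N$, accept. Otherwise look for a member $\langle e_0;C_0,A_0,B_0\rangle$ of $Y^0$ below
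$$\langle e;\ M\cap N,\ M\setminus N,\ N\setminus M\rangle .\tag{3}$$
If there is none, reject. If there is one, with renaming $\rho$, replace $M$ by $M'=(M\setminus A_0\rho)\uplus B_0\rho$ and repeat.

The step from $\langle e,M\rangle$ to $\langle e,M'\rangle$ is an application of (2), so it preserves the congruence class. Thus acceptance is correct. Rejection is also correct: if $M\neq N$ and $\langle e,M\rangle\sim\langle e,N\rangle$, then (3) belongs to $Y$ and is therefore above a member of $Y^0$.

Since $A_0\rho\subseteq M\setminus N$ and $B_0\rho\subseteq N\setminus M$, each step decreases $|M\setminus N|+|N\setminus M|$ by $|A_0|+|B_0|\geq1$. So the procedure decides (ii) in polynomial time, and derives it, when true, in at most $|A|+|B|$ applications.

The laws (1) and (2) form the required basis. ∎

The theorem applies to $\approx_P$. It applies equally to the contextual equivalence defined by any other observable which respects renamings and equivalence of stores, such as the qualified answers of [10, 12].

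## 5. Undecidability and the dichotomy

We now show that every domain which is not tame supports a monadic program with a $\Pi^0_2$-complete equivalence. A context may contain any predicate of the program, including those used for internal bookkeeping. The first lemma deals with this difficulty once and for all.

An *action* over a set $\Delta$ of predicates is a rule $K\Leftrightarrow g\mid B$ over $\Delta$ whose body has no built-in constraint and no variable outside $K$. A word of actions *clears* $\langle c,A\rangle$ if its actions, applied in order, can lead from $\langle c,A\rangle$ to $\langle c,\emptyset\rangle$.

**Lemma 5.1.** *Let $|D|\geq2$. Let $Q$ be a finite set of actions over a finite set $\Delta$, and let $L\subseteq Q^*$ be r.e. One can effectively construct a program $P$ over $\Delta$ and finitely many monadic auxiliary predicates, including nullary $\mathit{run}$ and $\mathit{wipe}$, such that for every goal $G=\langle c,A\rangle$ with $c$ satisfiable:*

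1. *$\mathcal{SA}_P(G,\mathit{wipe})=\{c\}$;*
2. *$\mathcal{SA}_P(G,\mathit{run})=\{c\}$ if $A$ contains an auxiliary atom or some word of $L$ clears $G$, and $\mathcal{SA}_P(G,\mathit{run})=\emptyset$ otherwise.*

We also need to write a number into a goal so that it stays readable when a context is added. Writing $n$ as $n$ copies of an atom does not work, since the code of $n$ would then contain the codes of all smaller numbers.

**Definition 5.2 [Separated families].** A *separated family* over $\Delta$ consists of a finite set $Q$ of actions over $\Delta$, a computable sequence of goals $G_n=\langle c_n,A_n\rangle$ over $\Delta$ with $c_n$ satisfiable, and a computable sequence of words $u_n\in Q^*$, such that
$$u_k\text{ clears }\langle c_n,A'\rangle\text{ for some }A'\subseteq A_n\quad\text{iff}\quad k=n .$$

**Lemma 5.3.** *If $\Gamma$ is not tame, there is a separated family over finitely many monadic predicates. If $|D|\geq2$, there is one over two unary predicates and one binary predicate.*

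Fix an r.e. set $W\subseteq\mathbb N^2$ such that $\mathit{Tot}=\{n\mid(n,m)\in W\text{ for all }m\}$ is $\Pi^0_2$-complete. For instance, let $(n,m)\in W$ iff the $n$-th Turing machine halts on input $m$.

**Proposition 5.4.** *Let $|D|\geq2$, and suppose that there is a separated family over a finite set $\Delta$. Then there is a program $P$, whose predicates outside $\Delta$ are monadic, such that $\approx_P$ is $\Pi^0_2$-complete.*

**Proof.** Add a nullary predicate $b$ and the action $\beta$, namely $b\Leftrightarrow\mathtt{true}$. For each $p\in\Delta$ add also the *erasing* action $p(\bar x)\Leftrightarrow\mathtt{true}$. Let $P$ be given by Lemma 5.1 for
$$L=\{\,v\,u_k\,\beta^m\mid v\text{ is a word of erasing actions and }(k,m)\in W\,\}.$$
We prove that $(G_n,\mathit{run})\approx_P(G_n,\mathit{wipe})$ iff $n\in\mathit{Tot}$.

**(If).** Let $H=\langle d,B\rangle$ be a context. If $c_n\wedge d$ is unsatisfiable, both sides have the single answer $\mathtt{false}$. If it is satisfiable and $B$ contains an auxiliary atom, both have the single answer $c_n\wedge d$.

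In the remaining case, let $m$ be the number of copies of $b$ in $B$, and choose $A'\subseteq A_n$ such that $u_n$ clears $\langle c_n,A'\rangle$. Some word $v$ erases all of $A_n\uplus B$ except $A'$ and the copies of $b$. Guards entailed by $c_n$ are entailed by $c_n\wedge d$. So the word $v\,u_n\beta^m\in L$ clears $(G_n,H)$, and again both sides have the single answer $c_n\wedge d$.

**(Only if).** Given $m$, let $H$ consist of $m$ copies of $b$. Since $(G_n,\mathit{wipe},H)$ has an answer, so does $(G_n,\mathit{run},H)$. Hence some $v\,u_k\beta^j\in L$ clears $(G_n,H)$. Only $\beta$ involves $b$, so $j=m$. The word $v$ leaves a submultiset of $A_n$ which is cleared by $u_k$, so $k=n$. Therefore $(n,m)\in W$. ∎

We can now prove the main result.

**Theorem 5.5 [Dichotomy].** *Let $\Gamma$ be a constraint domain with a finite relational signature and decidable entailment.*

1. *If $\Gamma$ is tame, then for every monadic program $P$ the relation $\approx_P$ has a finite basis and is decidable in polynomial time.*
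2. *If $\Gamma$ is not tame, then for some monadic program $P$ the relation $\approx_P$ is $\Pi^0_2$-complete and has no r.e. basis.*

**Proof.** Part 1 follows from Theorem 4.4. A one-element domain is tame, so in part 2 we have $|D|\geq2$. Lemma 5.3 and Proposition 5.4 then give the program. An r.e. basis would make $\approx_P$ r.e. ∎

In the first case each monadic program has a computable fully abstract semantics with finite denotations. Let the denotation of $G$ consist of the predicates of $P$, the finite covers chosen in Theorem 4.4, and the first goal equivalent to $G$ in a fixed enumeration. The denotation of a conjunction is then computed from those of its parts by an operator independent of $P$, as [12] requires. For the program of the second case, no computable assignment of finite objects to goals induces $\approx_P$.

## 6. Limits of the positive result

The first part of Theorem 5.5 might suggest that monadic programs over tame domains are computationally weak. The following proposition shows that they are not. It applies, in particular, when equality is the only built-in relation.

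**Proposition 6.1.** *Let $\Gamma$ be any constraint domain with $|D|\geq2$.*

1. *There is a monadic program $P$ such that $\mathcal{SA}_P(G)\neq\emptyset$ is an undecidable property of $G$ and $\lesssim_P$ is $\Pi^0_2$-complete.*
2. *Goal equivalence is $\Pi^0_2$-complete when a monadic program is part of the input. No algorithm computes a finite basis of $\approx_P$ from a monadic program $P$.*
3. *There is a program with one binary predicate, all others being monadic, such that $\approx_P$ is $\Pi^0_2$-complete.*

**Proof.** (1) Take nullary predicates $a,a',b$, and let $\alpha,\alpha',\beta$ be the actions which erase them. Let $M_m$ be the submonoid of $\mathbb N^2$ generated by $\{(n,1)\mid(n,m)\in W\}$. Then $(n,1)\in M_m$ iff $(n,m)\in W$. Apply Lemma 5.1 to
$$L=\{\alpha^i\alpha'^j\beta^m\mid(i,j)\in M_m\}.$$
The goal $(\mathit{run},a^n,a',b^m)$ has an answer iff $(n,m)\in W$, which is undecidable.

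Now compare $\mathit{run}$ with $(\mathit{run},a^n,a')$. A context with an unsatisfiable store or an auxiliary atom gives them the same answers. The atoms of any other context are $a^i,a'^j,b^m$ for some $i,j,m$. Hence
$$\mathit{run}\lesssim_P(\mathit{run},a^n,a')\quad\text{iff}\quad M_m+(n,1)\subseteq M_m\text{ for all }m .$$
Since $M_m$ is a monoid, the inclusion holds iff $(n,1)\in M_m$. So the condition is equivalent to $n\in\mathit{Tot}$.

(2) Apply Lemma 5.1 to $\Delta=\{b\}$ and $L_n=\{\beta^m\mid(n,m)\in W\}$. The resulting program $P_n$ satisfies $\mathit{run}\approx_{P_n}\mathit{wipe}$ iff $n\in\mathit{Tot}$. If a basis were computable from $P_n$, then $\mathit{Tot}$ would be r.e.

(3) This follows from Lemma 5.3 and Proposition 5.4. ∎

Thus, over a tame domain with at least two elements, one and the same program can have a $\Pi^0_2$-complete preorder $\lesssim_P$ whose symmetric part is decidable in polynomial time.

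## 7. Conclusions

We have classified the constraint domains, with finite relational signature and decidable entailment, over which every monadic CHR program has a finitely axiomatizable goal equivalence. They are also the domains over which this equivalence is always decidable, and those over which it is always polynomial for a fixed program.

We know of no earlier work on finite bases for $\approx_P$. Abdennadher and Frühwirth [1] decide an equivalence between *programs* which are terminating and confluent. Haemmerlé [15] transfers observational equivalences from linear concurrent constraint languages to CHR. The decidability results of Gabbrielli, Mauro, Meo and Sneyers [11] concern termination.

The closest precedents lie outside CHR. Resource similarity in Petri nets is a congruence whose basis is finite, by Rédei's theorem, and not computable [5, 18]. This is the analogue without data of Theorem 4.4 and Proposition 6.1(2).

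For multisets with data, finite bases follow from the equivariant versions of Hilbert's basis theorem [2, 8, 16]. Ghosh and Lasota [14] prove such a theorem for all totally ordered data domains satisfying a well-quasi-ordering condition, including nested ones, and show that the well-quasi-ordering condition is necessary. In their setting the relations between data values are fixed in advance. In ours the store is partial information, it may differ on the two sides of a law, and the context may strengthen it. The boundary is accordingly different: $(\mathbb Q,<)$ is on the positive side in [14] and on the negative side here. Beyond finite generation, we obtain an exact criterion, derivations of linear length, polynomial time for each fixed congruence, and counterexamples which are equivalences of actual programs.

Three ideas in the proofs are borrowed. The distance-reducing laws (2) are modelled on Graver's test sets [9]. The alternative between tree decompositions and the coding of edges by single elements follows the model theory of monadic expansions [4, 7]. The simulation of a zero test by abandoning a name comes from Petri nets with name creation [20].

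Two questions remain. Our negative results use multiple heads, and we do not know which domains give finite bases for all single-headed monadic programs. It would also be useful to find classes of programs for which the basis is computable, since Theorem 4.4 would then yield a complete tool for transforming queries.

## 8. Appendix

This appendix proves the lemmas in the order in which they were stated.

### Proof of Lemma 3.5

Consider the following property of $\Gamma$.

**(N)** Whenever $V$ is finite and non-empty, $z\notin V$ and $Fv(c)\subseteq V\cup\{z\}$, there is $y\in V$ such that $c\equiv(\exists z\,c)\wedge c|_{\{z,y\}}$.

We first show that (N) implies that $\Gamma$ is hierarchical.

- (H1) follows by induction on the number of variables, applying the inductive hypothesis to $\exists z\,c$.
- For (H2), take $c=S(z,y_1)\wedge S(z,y_2)$. By (N) and symmetry, $c\equiv(\exists z\,c)\wedge S(z,y_1)$. If $(a,b),(a,b'),(a',b)\in S$, then $(z,y_1,y_2)=(a',b,b')$ satisfies the right-hand side. Hence $(a',b')\in S$.
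- For (H3), let $\theta_1,\theta_2$ be definable equivalence relations on the same set, and take $c=\theta_1(z,y_1)\wedge\theta_2(z,y_2)$. By (N) we may assume that $c\equiv(\exists z\,c)\wedge\theta_1(z,y_1)$. If $(a,b)\in\theta_1$, then $(z,y_1,y_2)=(a,b,b)$ satisfies the right-hand side. Hence $(a,b)\in\theta_2$.

Since $\Gamma$ is not hierarchical, (N) fails for some $c$, $z$ and $V$. Choose a minimal $Y\subseteq V$ such that $c\equiv(\exists z\,c)\wedge c|_{Y\cup\{z\}}$. This condition holds for $V$, is preserved by enlarging $Y$, and fails for singletons. So $|Y|\geq2$. List $Y$ as $x,y,\bar p$, and put $R(x,y,z,\bar p)=c|_{Y\cup\{z\}}$.

If we had $R\equiv(\exists z\,R)\wedge(\exists x\,R)$, then $c\equiv(\exists z\,c)\wedge(\exists x\,R)$, because $\exists z\,c\models\exists z\,R$. This would contradict the minimality of $Y$. Hence there are values such that
$$(a,b,t,\bar q)\notin R,\qquad(a,b,t',\bar q)\in R,\qquad(a',b,t,\bar q)\in R .$$
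In particular $R$ is non-empty, and using one of its tuples for all the conjuncts satisfies $c_E$.

Let $(i,j)\in E$ and $k\neq i$. Define a valuation as follows:

- $\bar p$ has the value $\bar q$, and every $y$-variable has the value $b$;
- $x_k$ has the value $a$, and every other $x$-variable has the value $a'$;
- $z_{i',j'}$ has the value $t'$ if $i'=k$, and the value $t$ otherwise.

This valuation satisfies $c_E$ and falsifies $R(x_k,y_l,z_{i,j},\bar p)$ for every $l$. The case $l\neq j$ follows in the same way, with the roles of $x$ and $y$ exchanged. ∎

### Proof of Lemma 3.6

Let $S\in\mathcal S$. By (H2), the non-empty sets $aS$ are pairwise equal or disjoint. We call them the *$S$-blocks*. An *$S$-map* is a path $w$ such that every set $aw$ is empty or an $S$-block. Thus an $S$-map is a partial function from $D$ to $S$-blocks. Both $S$ and $S^{-1}S$ are $S$-maps, and the latter sends an element to the block which contains it.

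A path $w$ is an $S$-map iff $w^{-1}w\subseteq S^{-1}S$ and $wS^{-1}S=w$ as relations. This property is therefore decidable.

For each $S$, enumerate the $S$-maps which denote non-empty relations, and keep those not contained in a previously kept one. If infinitely many are kept for some $S$, they form the required sequence.

Otherwise, for each $S$ there is a finite set $F_S$ of $S$-maps such that

$(\ast)$ every $S$-map is contained in a member of $F_S$.

We add $S$ and $S^{-1}S$ to $F_S$. Let $F$ be the disjoint union of the sets $F_S$, and say that the members of $F_S$ have *sort* $S$. We prove that $\Gamma$ is shallow.

**(a) Equations.** For $f,g\in F$ of the same sort, let the *equation* $f(x)\doteq g(y)$ be the built-in constraint $(x,y)\in fg^{-1}$. It says that both maps are defined at their arguments and give the same block.

We have $S(x,y)\equiv\big(S(x)\doteq(S^{-1}S)(y)\big)$. By (H1), every atomic formula is therefore equivalent to a conjunction of equations.

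Let $c$ be satisfiable and quantifier-free, with variables in a finite non-empty set $V$. Then $c$ is equivalent to the conjunction of the equations over $V$ which it entails. The relation $c\models f(x)\doteq g(y)$ is symmetric and transitive on the formal terms $f(x)$ with $f\in F$ and $x\in V$. It is thus an equivalence relation on a subset of these terms. Let $\mathit{Val}(x)$ be the set of its classes which contain a term with variable $x$. Then $|\mathit{Val}(x)|\leq|F|$.

**(b) For all $x,y,z\in V$, the sets $\mathit{Val}(z)\cap\mathit{Val}(x)$ and $\mathit{Val}(z)\cap\mathit{Val}(y)$ are comparable.** Take a class $v_1$ in the first set and a class $v_2$ in the second. It suffices to prove that $v_2\in\mathit{Val}(x)$ or $v_1\in\mathit{Val}(y)$. Choose terms $f_i(z)\in v_i$ and maps $g_1,g_2$ such that
$$c\models f_1(z)\doteq g_1(x)\qquad\text{and}\qquad c\models f_2(z)\doteq g_2(y).$$
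Let $U$ be the set on which both $f_1$ and $f_2$ are defined. Their kernels on $U$ are the definable equivalence relations $f_if_i^{-1}\cap U^2$. By (H3) and symmetry, we may assume that the kernel of $f_1$ is contained in that of $f_2$.

Consider the path $w=g_1f_1^{-1}f_2$. The set $aw$ is the union of the blocks $a'f_2$ over those $a'\in U$ for which $a'f_1=ag_1$. By the inclusion of kernels, all these blocks coincide. So $w$ is an $S$-map, where $S$ is the sort of $f_2$. By $(\ast)$, $w\subseteq g$ for some $g\in F_S$.

Let a solution of $c$ give the values $a$ and $a'$ to $x$ and $z$. Then $a'f_2=aw\subseteq ag$. Since $a'f_2$ is a block and $g$ is an $S$-map, $a'f_2=ag$. Hence $c\models f_2(z)\doteq g(x)$, and so $v_2\in\mathit{Val}(x)$.

**(c) The tree.** Order $V$ arbitrarily, and make the first variable the root. For any other variable $z$, the sets $\mathit{Val}(z)\cap\mathit{Val}(x)$ with $x$ earlier than $z$ form a chain, by (b). Let $I(z)$ be the largest of them, and let $\pi z$ be the *earliest* $x$ which attains it.

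Let $T_z(z,\pi z)$ be the conjunction of the equations entailed by $c$ whose variables lie in $\{z,\pi z\}$. The relations $T_z$ range over a finite set which depends only on $F$. Put $c'=\bigwedge_zT_z(z,\pi z)$. Clearly $c\models c'$.

For the converse, we show that $c'$ entails every equation $f(z)\doteq g(y)$ entailed by $c$. We may assume that $y$ is not later than $z$, and we use induction on $z$. If $y=z$, the equation is part of $T_z$. Otherwise the class of $f(z)$ belongs to
$$\mathit{Val}(z)\cap\mathit{Val}(y)\subseteq I(z)\subseteq\mathit{Val}(\pi z).$$
So $c$ entails $f(z)\doteq g'(\pi z)$ and $g'(\pi z)\doteq g(y)$ for some $g'$. The first equation is part of $T_z$, and the second follows from $c'$ by the inductive hypothesis. Hence $c\equiv c'$.

**(d) The height.** Let $x=\pi z$, and suppose that $x$ is not the root. By (b), the sets $I(z)=\mathit{Val}(x)\cap\mathit{Val}(z)$ and $I(x)=\mathit{Val}(x)\cap\mathit{Val}(\pi x)$ are comparable. If $I(z)\subseteq I(x)$, then $I(z)\subseteq\mathit{Val}(z)\cap\mathit{Val}(\pi x)$. Since $\pi x$ is earlier than $x$, this contradicts the choice of $\pi z$. Therefore $I(x)\subsetneq I(z)$, and the height is at most $h=|F|+1$.

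**(e) Quantifiers.** An unsatisfiable constraint is represented by using the empty relation as a label. Write any other constraint, with free variables in $V$, as $\exists\bar z\,c$, where $c$ is quantifier-free and $\bar z$ is disjoint from $V$. Construct the tree of $c$ on $V\cup\bar z$, ordering $V$ first. Then $V$ contains the root and is closed under $\pi$, while the variables $\bar z$ form whole subtrees attached to vertices of $V$.

After quantification, the subtrees attached to $x\in V$ give a unary constraint on $x$. Only finitely many unary constraints arise in this way, up to $\equiv$. Indeed, those of height at most $t+1$ are conjunctions of formulas $\exists z\,(T(z,x)\wedge u(z))$, where $T$ is one of finitely many labels and $u$ has height at most $t$. The claim follows by induction on $t\leq h$. Adding these unary constraints to the labels gives a tree on $V$ as required by Definition 3.4. ∎

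### Proof of Lemma 4.2

A quasi-order is a *well-quasi-order* (wqo) if every infinite sequence has an element which is below a later one. We use three standard facts. Every subset of a wqo has a finite cover. Finite products of wqos are wqos. Finite sequences over a wqo form a wqo under subsequence embedding [6].

The relation $\sqsubseteq$ is a quasi-order, so it suffices to show that it is a wqo. By Corollary 3.7, $\Gamma$ is shallow. Given $\langle c;A_1,A_2,A_3\rangle$, take a tree for $c$ on a non-empty set which contains all the free variables of the pattern. Label each vertex $x$ with $T_x$ and with the multiplicities of the atoms $p(x)$ in $A_1,A_2,A_3$. Record the multiplicities of nullary atoms at the root, and set these coordinates to zero elsewhere.

The labels lie in $\mathcal T\times\mathbb N^r$ for a fixed $r$. This set is a wqo when $\mathcal T$ is ordered by equality and $\mathbb N^r$ componentwise.

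An *embedding* of labelled trees is an injection which preserves the root and the parent map, and sends each vertex to one with a greater or equal label. A tree consists of a root label and a finite sequence of lower trees. Hence, by induction on $h$, the trees of height at most $h$ form a wqo under embedding.

Suppose that the tree of $\langle e;B_1,B_2,B_3\rangle$ embeds into that of $\langle c;A_1,A_2,A_3\rangle$. Extend the embedding to a renaming $\rho$. Each conjunct of the tree form of $e\rho$ is a conjunct of the tree form of $c$, so $c\models e\rho$. The labels give $B_i\rho\subseteq A_i$. Thus $\sqsubseteq$ is a wqo. ∎

### Proof of Lemma 4.3

There are finitely many definable unary and binary relations. Any fixed operation on them which is expressed by $\wedge$ and $\exists$ can therefore be performed by consulting a finite table.

Put $c$ in prenex form. By (H1), its matrix can be written with one binary relation for each pair of variables. To eliminate a variable $z$, write the conjuncts which contain it as $\bigwedge_iR_i(z,x_i)$, where $x_1,x_2,\dots$ are the other variables. Let $U$ be the intersection of the domains of the $R_i$. By (H1),
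$$\exists z\bigwedge_iR_i(z,x_i)\ \equiv\ \bigwedge_{i,j}\exists z\,\big(U(z)\wedge R_i(z,x_i)\wedge R_j(z,x_j)\big).$$
Each conjunct on the right is read from a table and intersected with the relation already recorded for $x_i,x_j$. So every $c|_{\{x,y\}}$ is computable in polynomial time.

By (H1) again, $c\models d$ iff $c|_{\{x,y\}}\models d|_{\{x,y\}}$ for all $x,y$ in a finite non-empty set containing $Fv(c)\cup Fv(d)$. Thus entailment is decidable in polynomial time.

Finally, let a fixed pattern have $k$ free variables. It suffices to try the injections of these into the variables of the given pattern together with $k$ new ones. There are polynomially many such injections, and each is tested in polynomial time. ∎

### Proof of Lemma 5.1

Every r.e. language is accepted by a nondeterministic automaton with finitely many counters, which can be obtained effectively [21]. Each transition $q\to q'$ reads a letter, increments a counter, decrements a positive counter, or tests a counter for zero. We may assume that accepting runs go from a state $q_0$ to a state $q_f$, with all $r$ counters equal to zero at both ends.

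The auxiliary predicates are the nullary $\mathit{run}$ and $\mathit{wipe}$, one nullary predicate for each state, and the unary $n_i$ and $t_i$ for $1\leq i\leq r$. The program consists of the following rules.

$$\begin{array}{ll}
\mathit{wipe},\,p(\bar x)\Leftrightarrow\mathit{wipe} & \text{for every predicate }p\\
\mathit{wipe}\Leftrightarrow\mathtt{true} & \\
\mathit{run},\,p(\bar x)\Leftrightarrow\mathit{wipe} & \text{for every auxiliary predicate }p\\
\mathit{run}\Leftrightarrow q_0,\,n_1(y_1),\dots,n_r(y_r) & \text{(start)}\\
q,\,K\Leftrightarrow g\mid q',\,B & \text{if }q\to q'\text{ reads the action }K\Leftrightarrow g\mid B\\
q,\,n_i(x)\Leftrightarrow q',\,n_i(x),\,t_i(x) & \text{if }q\to q'\text{ increments counter }i\\
q,\,n_i(x),\,t_i(y)\Leftrightarrow x=y\mid q',\,n_i(x) & \text{if }q\to q'\text{ decrements counter }i\\
q,\,n_i(x)\Leftrightarrow q',\,n_i(y) & \text{if }q\to q'\text{ tests counter }i\\
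q_f,\,n_1(x_1),\dots,n_r(x_r)\Leftrightarrow\mathtt{true} & \text{(end)}
\end{array}$$

No rule changes the store. So a goal with satisfiable store $c$ has the single answer $c$ if all its atoms can be removed, and has no answer otherwise. The first three lines give statement 1, and also statement 2 when $A$ contains an auxiliary atom.

Suppose that $A$ contains no auxiliary atom. A derivation from $(G,\mathit{run})$ must begin with (start). From then on there is exactly one state atom, and exactly one $n_i$-atom for each $i$, until (end) is applied. After (end), no rule is applicable.

The arguments of $n_i$ and $t_i$ are new variables, which do not occur in $c$. Since $c$ is satisfiable and $|D|\geq2$, the store entails an equality between two of them only if they are the same variable.

Define the value of counter $i$ as the number of atoms $t_i(x)$, where $n_i(x)$ is the current $n_i$-atom. Increments and decrements are then simulated exactly, and so is a test on a counter whose value is zero. A test on a positive counter leaves an atom $t_i(x)$ which can never be removed, because $n_i(x)$ never reappears. Applying (end) with a positive counter also leaves an atom.

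Hence a derivation removes all the atoms iff it follows an accepting run and the actions read along that run clear $G$. ∎

### Proof of Lemma 5.3

All three constructions use unary predicates $\mathit{at}$ and $\mathit{end}$, and the action
$$\mathit{stop}:\quad \mathit{at}(x),\,\mathit{end}(y)\Leftrightarrow x=y\mid\mathtt{true}.$$

**(a) $\Gamma$ is not hierarchical.** Take $R$ from Lemma 3.5. We index the family by $n\geq1$, which is harmless. Let $c_n=c_E$ for $E=\{(i-1,i),(i,i)\mid1\leq i\leq n\}$. Let $\mathit{Par}$ consist of one atom $\mathit{par}_j(p_j)$ for each variable $p_j$ of $\bar p$. The multiset $A_n$ consists of $\mathit{Par}$, $\mathit{at}(x_0)$, $\mathit{end}(x_n)$ and
$$\mathit{node}(x_i),\quad\mathit{mid}(y_i),\quad\mathit{in}(z_{i-1,i}),\quad\mathit{out}(z_{i,i})\qquad(1\leq i\leq n).$$
Let $\mathit{step}$ be the action
$$\mathit{at}(x),\mathit{node}(x'),\mathit{mid}(y),\mathit{in}(z),\mathit{out}(z'),\mathit{Par}\ \Leftrightarrow\ R(x,y,z,\bar p)\wedge R(x',y,z',\bar p)\mid\mathit{at}(x'),\mathit{Par}.$$
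Let $\mathit{stop}'$ be $\mathit{stop}$ with $\mathit{Par}$ added to its head, and put $u_n=\mathit{step}^n\,\mathit{stop}'$. Then $u_n$ clears $G_n$.

Conversely, suppose that $\mathit{step}$ consumes $\mathit{in}(z_{i-1,i})$. By Lemma 3.5, the first conjunct of the guard forces $x$ and $y$ to be matched with $x_{i-1}$ and $y_i$. The second conjunct then forces $z'$ and $x'$ to be matched with $z_{i,i}$ and $x_i$. So after $k$ steps the $\mathit{at}$-atom is $\mathit{at}(x_k)$.

The action $\mathit{stop}'$ now requires $c_n\models x_k=x_n$. This gives $c_n\models R(x_k,y_n,z_{n,n},\bar p)$, and hence $k=n$.

**(b) $\Gamma$ is hierarchical but not tame.** By Corollary 3.7, Lemma 3.6 provides a sequence of paths $w_n$. If $w_n=S_1\cdots S_l$, let
$$c_n=\bigwedge_{i=1}^lS_i(x_{i-1},x_i).$$
This constraint is satisfiable, and its projection on $x_0,x_l$ defines $w_n$. Let $A_n$ consist of $\mathit{at}(x_0)$, $\mathit{node}(x_1),\dots,\mathit{node}(x_l)$, $\mathit{end}(x_l)$ and $n$ copies of a nullary atom $a$.

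Let $\alpha$ be the action $a\Leftrightarrow\mathtt{true}$. For $S\in\mathcal S$, let $\mathit{step}_S$ be
$$\mathit{at}(x),\,\mathit{node}(y)\Leftrightarrow S(x,y)\mid\mathit{at}(y).$$
The word $u_n=\mathit{step}_{S_1}\cdots\mathit{step}_{S_l}\,\mathit{stop}\,\alpha^n$ clears $G_n$.

Conversely, suppose that $u_k$ clears $\langle c_n,A'\rangle$ with $A'\subseteq A_n$. It consumes $k$ copies of $a$, so $k\leq n$. The guards which it checks show that $c_n\models w_k(x_0,x_l)$, that is, $w_n\subseteq w_k$. This excludes $k<n$.

**(c) A binary predicate $e$ is allowed and $|D|\geq2$.** Let
$$G_n=\langle\mathtt{true},\ \{\mathit{at}(x_0),\,e(x_0,x_1),\dots,e(x_{n-1},x_n),\,\mathit{end}(x_n)\}\rangle .$$
Let $\mathit{step}$ be $\mathit{at}(x),e(y,z)\Leftrightarrow x=y\mid\mathit{at}(z)$, and put $u_n=\mathit{step}^n\,\mathit{stop}$. Then $u_n$ clears $G_n$. The store entails no equality between distinct variables. So $k$ steps can only lead to $\mathit{at}(x_k)$, after which $\mathit{stop}$ applies only if $k=n$. ∎
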